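# From Statistical Transportability to Polynomial-Time Estimation: A Complete Criterion under Public-Key Encryption

Claude

*Autonomous unpublished manuscript*

## Abstract

A target probability is statistically transportable when it is determined by the source distribution and the target distribution of some measured variables. Correa and Bareinboim [2019] gave an efficient graphical test for this property. We ask how far their result extends from finding a transport formula to estimating its value. We fix a diagram common to both domains, with a binary outcome and other variables that are strings generated by polynomial-size circuits. We give a graphical criterion under which $P^*(y|\mathbf x)$ can be estimated in polynomial time from a source simulator and partial target records. Assuming public-key encryption, we prove that no polynomial-time estimator exists whenever the criterion fails. This happens for transportable queries on four variables. Under the same assumption, hardness also occurs in growing binary Markovian networks with in-degree three, conditional probabilities bounded away from zero, and one unknown parameter. Finally, average-case hardness of any transportable marginal implies key agreement, and the criterion is complete on average, for fixed sources, if and only if public-key encryption exists.

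## 1 Introduction

Data from a population of interest is often less complete than data from a related one. Transportability theory uses the mechanisms shared by the two populations to fill the gap [Pearl and Bareinboim, 2011]. Correa and Bareinboim [2019] (henceforth CB) study the case where the source supplies $P(\mathbf v)$ and the target supplies a marginal $P^*(\mathbf w)$. Their procedure *Transport\** tests whether these inputs determine $P^*(\mathbf y|\mathbf x)$.

That procedure is efficient, but its formulas can have exponentially many terms when the variables are texts, images or long histories. This alone is not a lower bound, since an estimator need not evaluate the formula.

**Example 1.** A study records each patient's condition ($H$), intake report ($Z$), treatment plan ($D$) and recovery ($Y$), with diagram
$$H\to Z\to D\to Y,\qquad H\to Y.$$
The investigators have a perfect simulator of the study. Another hospital chooses plans by an unknown rule and does not track recovery. They want its recovery rate, and its logs may contain

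- **C1:** only $D$;
- **C2:** $H$ and $D$;
- **C3:** $Z$ and $D$.

In C1 the rate is not transportable. In C2 one feeds each logged record to the simulator of $Y$. In C3,
$$P^*(y)=\sum_{z,d}P(y|z,d)\,P^*(z,d),\tag{1}$$
so $O(\varepsilon^{-2})$ records suffice for accuracy $\varepsilon$. But suppose that $H$ is a key pair, $Z$ is its public key, $D$ encrypts a biased coin, and $Y$ decrypts it. Then estimating $P^*(y)$ by any method amounts to breaking the encryption.

We determine which diagrams permit polynomial-time estimation. In Sec. 3, we give a criterion and an estimator, *Replay*. In Sec. 4, we prove that the criterion is necessary if public-key encryption exists, and we obtain hardness for binary networks. In Sec. 5, we show that an assumption of this kind cannot be avoided for average-case hardness.

The closest work in causal inference is that of Bhattacharyya *et al.* [2021]. They learn interventional distributions efficiently under degree, component-size and positivity restrictions, and show that learning evaluators for large marginals is hard. Gu *et al.* [2025] prove hardness of searching for invariant predictors. In our setting the invariances are given and the query concerns one bit. For marginal queries, a few complete target records would make the problem trivial.

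Cryptographic lower bounds for learning are classical [Kearns and Valiant, 1994]. Key agreement and public-key encryption have been characterized by problems in Kolmogorov complexity and white-box learning [Ball *et al.*, 2023; Liu *et al.*, 2025]. Closest to Sec. 5, Haitner *et al.* [2020] derive infinitely-often key agreement from protocols whose outputs look correlated given the transcript. These works do not classify causal diagrams.

## 2 Preliminaries

We draw latent confounders as explicit parentless nodes, which are never measured or queried. $An(\cdot)$ includes its argument, and $Ch(\cdot)$ denotes children.

**Definition 1 (Task and Instance).** A *task* consists of a directed acyclic graph $\mathcal G$ on $\mathbf V$, a set $\mathbf S$ of *shifted* nodes, a set $\mathbf W$ of *measured* nodes, an outcome $Y$, and a set $\mathbf X\subseteq\mathbf V\setminus\{Y\}$.

An *instance* consists of a source model $M$ and a target model $M^*$ on $\mathcal G$. Each variable is a bit string of a specified length, and $Y$ is one bit. Each mechanism is a Boolean circuit that reads the node's parents and private fair coins. The models have the same circuits outside $\mathbf S$. Their distributions $P$ and $P^*$ are strictly positive.

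Thus $\mathbf S$ marks the destinations of CB's $T$-nodes. A task is *transportable* if $P^*(y|\mathbf x)$ is determined by $P^*(\mathbf w)$ and the source distribution of the non-latent variables.

An *estimator* receives the circuits of $M$, a bound $n$ on the size of both models, independent *records* from $P^*(\mathbf w)$, and an independent test point $\mathbf x\sim P^*(\mathbf x)$. It must estimate $\theta(\mathbf x)=P^*(Y=1|\mathbf x)$.

**Definition 2 (Efficient Transportability).** A task is *efficiently transportable* if some estimator runs in time polynomial in $n$ and $1/\varepsilon$ and, on every instance, has error at most $\varepsilon$ with probability at least $1-\varepsilon$.

Our lower bounds hold on average. Below, $\lambda$ is a size parameter, *efficient* means uniform probabilistic polynomial time, and *negligible* means $\lambda^{-\omega(1)}$.

**Definition 3 (Hard Ensemble).** An *ensemble* is an efficient algorithm that maps $1^\lambda$ to an instance, with a public polynomial size bound. It has a *fixed source* if $M$ depends only on $\lambda$.

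It is *hard* if there is a polynomial $q$ such that every efficient estimator, for all large $\lambda$, errs by more than $1/q$ with probability at least $1/q$. It is *strongly hard* if every efficient estimator achieves error at most $1/5$ with probability at most $1/2$ plus a negligible term.

A strongly hard ensemble is hard, and a hard ensemble rules out efficient transportability.

*Public-key encryption* (PKE) means a scheme secure against chosen-plaintext attacks, with negligible decryption error. In *$r$-message key agreement*, two efficient parties exchange at most $r$ messages and output bits that differ with negligible probability. No efficient observer of the transcript can guess the bit with non-negligible advantage. Two-message key agreement is equivalent to PKE: the first message serves as the public key.

For marginal queries, transportability has a simple description. Following CB, call the connected components of $\mathcal G_{[An(Y)]}$, after deleting all edges out of $\mathbf W$, its *c\*-components*. The next lemma is the case of their characterization that we need. All proofs are in the appendices.

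**Lemma 1 (Transportability of a Marginal).** *Let $\mathbf X=\emptyset$ and $\mathbf W'=\mathbf W\cap An(Y)$. The task is transportable if and only if $Y\in\mathbf W$ or the c\*-component of $Y$ has no shifted node. In that case,*
$$P^*(y)=\sum_{\mathbf w'}P(y|\mathbf w')\,P^*(\mathbf w').\tag{2}$$

Eq. (2) averages a known function with values in $[0,1]$. With unlimited time, $O(\varepsilon^{-2})$ records therefore suffice for every transportable marginal.

## 3 Transporting by Replay

In case C2, we kept part of a record and simulated the rest. Two constraints govern this strategy. Once a variable is regenerated, the recorded values of its children are out of date. To regenerate a variable, we must also generate its unmeasured parents. Alg. 1 applies these rules until nothing changes.

**Algorithm 1** Replay$(\mathcal G,\mathbf S,\mathbf W,\mathbf X,Y)$

1. Let $\mathbf A=An(\mathbf X\cup\{Y\})$. Let $\mathbf K$ consist of $Y$ and all nodes with a directed path to $Y$ containing no node of $\mathbf X$.
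2. **If** an edge leads from $\mathbf K$ to $\mathbf A\setminus\mathbf K$, **return** Fail.
3. Call the nodes of $(\{Y\}\setminus\mathbf W)\cup(Ch(\mathbf X)\cap\mathbf K)$ *seeds*. Let $\mathbf R$ be the smallest set containing the seeds that is closed under taking children in $\mathbf K$ and unmeasured parents in $\mathbf K$.
4. **If** $\mathbf R\cap\mathbf S\ne\emptyset$, **return** Fail.
5. **Return** the following sampler. Take a fresh record and keep its values on $(\mathbf K\setminus\mathbf R)\cap\mathbf W$. Set $\mathbf X=\mathbf x$, run the source circuits of $\mathbf R$ in topological order, and output $Y$.

The sampler is a form of Monte Carlo g-computation [Robins, 1986]. Lines 1–4 take linear time in the size of the graph.

**Theorem 1 (Soundness).** *If Replay does not fail, its sampler has distribution $P^*(y|\mathbf x)$ for every instance and every $\mathbf x$. Hence $O(\varepsilon^{-2}\log(1/\delta))$ runs give error at most $\varepsilon$ with probability $1-\delta$.*

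The true source circuits are not required here. Any simulator with the same diagram and observational distribution gives the same result (Appendix A).

**Example 2.** Take the edges
$$H_1\to Y,\quad H_1\to Z_1\to C\to Y,\quad H_2\to C,\quad H_2\to Z_2\to D\to Y,$$
with $\mathbf W=\{Z_1,Z_2,C,D\}$, $\mathbf S=\{D\}$ and $\mathbf X=\emptyset$. The c\*-component of $Y$ is $\{Y,H_1,Z_1\}$, so the task is transportable. Unlike in Example 1, this component has no influence on the shifted node. Yet line 3 adds $Y,H_1,Z_1,C,H_2,Z_2,D$ in turn, and Replay fails.

## 4 The Limits of Efficient Transport

When Replay fails, one might try reweighting, learning the shifted mechanisms, or combining several records. Our main result says that no such method handles even one additional task on all instances.

**Theorem 2 (Completeness).** *Assume PKE exists. Every task on which Replay fails has a strongly hard ensemble with a fixed source. Consequently, a task is efficiently transportable if and only if Replay does not fail.*

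*If $\mathbf X=\emptyset$, the ensemble can consist of two equally likely targets. Each differs from the source in one mechanism and satisfies $1/2\le P^*(\mathbf v)/P(\mathbf v)\le3/2$.*

Failure at line 2 reflects the familiar difficulty of posterior inference, which needs no shift. Failure at line 4 is the main case. We turn the sequence of closure steps into a chain of keys, each encrypted under the previous one. In Example 2, $H_1$ and $H_2$ generate key pairs. Then $C$ encrypts the second secret key under the first public key, and $D$ encrypts a coin under the second public key. Thus $Y$ recovers the coin while the records conceal it.

The criterion also tells us what to measure.

**Corollary 1 (Measurement Design).** *Assume PKE exists, and assign measurement costs in $[0,\infty]$. One minimum-cut computation finds a cheapest $\mathbf W$ that makes the task efficiently transportable, whenever one of finite cost exists. For every $k$, there is a diagram with unmeasurable outcome where two measurements suffice for transportability, but efficient transportability requires $k+1$.*

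Theorem 2 allows long strings and nearly deterministic mechanisms. If the diagram may grow, neither is needed for hardness.

**Theorem 3 (Binary Networks).** *Assume PKE exists. There is an efficiently samplable distribution over transportable tasks with $\mathbf X=\emptyset$, together with instances, such that:*

*(i) all variables are binary, none is latent, and each has at most three parents;*

*(ii) every conditional probability table has entries in $[1/256,\,255/256]$;*

*(iii) the only shifted node is a root $D$, with $P(D=1)=1/2$ and $P^*(D=1)\in\{1/4,3/4\}$;*

*(iv) for all large $\lambda$, each efficient estimator, given the task and the source tables, achieves error at most $1/10$ with probability less than $2/3$.*

In words, the only unknown is one bit, and a constant number of records determines it with high probability. Still, no efficient procedure can recover it from polynomially many.

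## 5 From Hard Transport to Key Agreement

Many lower bounds in learning need only one-way functions. We now show why ours uses more. The c\*-components act as parties in a conversation: unmeasured variables are their private memory, and measured variables are their messages.

**Definition 4 (Alternation Number).** Consider a transportable task with $\mathbf X=\emptyset$ and $Y\notin\mathbf W$. Divide $An(Y)$ into two sides, the c\*-component of $Y$ and the rest. The *alternation number* is the largest number of side changes along a directed path to $Y$.

**Example 3.** For $r\ge2$, the *ladder* $\mathcal L_r$ has unmeasured nodes $H_1,\dots,H_{r+1}$, with $Y=H_{r+1}$, and measured nodes $Z_1,\dots,Z_r$. Its edges are $H_i\to Z_i\to H_{i+1}$ for $i\le r$, and $H_i\to H_{i+2}$ for $i<r$. Set $\mathbf S=\{H_r\}$ and $\mathbf X=\emptyset$. The c\*-components consist of the odd-indexed and the even-indexed nodes. Hence the task is transportable, with alternation number $r$.

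**Theorem 4 (Reduction to Key Agreement).**

*(i) If a task as in Definition 4 has alternation number $r$ and a hard ensemble, then $(r+1)$-message key agreement exists. If the source is fixed, $r$ messages suffice.*

*(ii) For each $r\ge2$, the ladder $\mathcal L_r$ has a hard ensemble with a fixed source if and only if $r$-message key agreement exists.*

Replay fails on $\mathcal L_2$. Theorems 2 and 4 therefore give the following.

**Corollary 2 (Necessity of the Assumption).** *PKE exists if and only if every task on which Replay fails has a hard ensemble with a fixed source.*

The proof of Theorem 4 relativizes, and there is an oracle relative to which one-way functions exist but key agreement does not [Impagliazzo and Rudich, 1989]. So no relativizing argument derives a hard ensemble for a transportable marginal from one-way functions alone.

## 6 Conclusions

Assuming PKE, we characterized efficient transportability for a fixed diagram shared by both domains, a binary outcome, and other variables of unrestricted length (Thms. 1 and 2). Some transportable queries fail the criterion, and hardness persists in binary networks with constant noise (Thm. 3). The converse (Thm. 4) concerns marginal queries and average-case hardness. We have not classified tasks in which further variables are promised to have small domains. There the criterion remains sufficient, but other estimators can succeed where Replay fails.

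## Appendix A: Proofs for Sections 2 and 3

Our constructions use two conventions.

*Publishing.* Each node of $\mathbf K\setminus\{Y\}$ stores a *public list*, made of the items it publishes and the lists of its parents in $\mathbf K$. Unmeasured nodes may also store private fields, which their children can read but do not copy. The node $Y$ forms its list internally and outputs one bit. An item therefore reaches every descendant of its publisher along paths in $\mathbf K$, including $Y$. Nodes with no assigned role are constant. As the graph is fixed, all lengths are polynomial.

*Smoothing.* To obtain positivity, we let each mechanism output a uniform value with probability $2^{-\lambda}$. This changes the joint law by a total variation distance $t\le|\mathbf V|2^{-\lambda}$. If primes denote the smoothed target, then
$$\sum_{\mathbf x}P^*(\mathbf x)|\theta(\mathbf x)-\theta'(\mathbf x)|\le\sum_{\mathbf x}|P^*(\mathbf x,1)-P'(\mathbf x,1)|+\sum_{\mathbf x}|P^*(\mathbf x)-P'(\mathbf x)|\le4t.$$
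So smoothing has a negligible effect on polynomially many records and, on average, on the query. It also preserves the bounds $1/2$ and $3/2$ on ratios of target to source mechanisms.

**Proof of Lemma 1.** The case $Y\in\mathbf W$ is immediate, so let $Y\notin\mathbf W$. Within $An(Y)$, an unmeasured node and its children share a c\*-component. Hence $P^*(\mathbf w',y)$ is a product with one factor per component, and only the factor $Q^*$ of $Y$'s component depends on $y$. Thus $P^*(y|\mathbf w')=Q^*/\sum_yQ^*$. If that component has no shift, this equals $P(y|\mathbf w')$, giving (2).

Otherwise, a simple path in that component joins $Y$ to some $D\in\mathbf S$, and each of its edges has an unmeasured tail. Let $D$ draw $B\sim\mathrm{Bernoulli}(p)$, with $p=1/2$ in the source. If $D=Y$, it outputs $B$. If not, proceed as follows.

- The tail of each path edge draws a fair bit for that edge and stores it privately.
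- Each inner node publishes the XOR of the bits on its two path edges.
- $D$ publishes the XOR of $B$ and its edge bit.
- $Y$ outputs the XOR of its edge bit and one fixed copy of each published bit.

Then $Y=B$. Complementing $Y$ and all stored edge bits maps the joint law for $p=1/4$ to that for $p=3/4$. This remains true after smoothing, and the map fixes $\mathbf W$. So the two targets have the same $P^*(\mathbf w)$ but, for large $\lambda$, different $P^*(y)$. ∎

**Proof of Theorem 1.** Parents of nodes in $\mathbf K$ lie in $\mathbf K\cup\mathbf X$. By line 2, $\mathbf A\setminus\mathbf K$ is ancestral, and it contains $\mathbf X$. So $\mathbf X$ is independent of the coins of $\mathbf K$. The law of $\mathbf K$ given $\mathbf X=\mathbf x$ is therefore obtained by running the target circuits of $\mathbf K$ on input $\mathbf x$.

Let $\mathbf L=\mathbf K\setminus\mathbf R$. By line 3, no node of $\mathbf L$ has a parent in $\mathbf R\cup\mathbf X$. Hence $\mathbf L$ has its marginal target law in this run. Every parent of $\mathbf R$ in $\mathbf L$ is measured, and so is $Y$ if $Y\in\mathbf L$. A record thus supplies all the needed values with the correct joint law. By line 4, the circuits of $\mathbf R$ agree in the two domains. Hoeffding's inequality gives the sample bound. ∎

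For the claim about other simulators, note that a latent parent of $\mathbf R$ lies in $\mathbf R$, as do all its children in $\mathbf A$. The non-latent part of $\mathbf R$ is therefore a union of ordinary c-components of the ancestral set $\mathbf A$. Its law given its inputs is the corresponding c-factor, which the observational distribution determines [Tian and Pearl, 2002].

## Appendix B: Proofs for Section 4

We use two standard consequences of one-way functions, and hence of PKE.

*Pseudorandom functions* [Goldreich *et al.*, 1986; Håstad *et al.*, 1999]. There are efficiently computable functions $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$ such that, for a random key $\kappa$, oracle access to $f_\kappa$ is indistinguishable from access to a random function.

*Garbling* [Yao, 1986; Lindell and Pinkas, 2009]. From a circuit $F$ one can efficiently generate a garbled circuit and two labels per input wire. The garbled circuit and the labels selected by an input $z$ yield $F(z)$, except with negligible probability. Their joint distribution can be efficiently simulated from $F$ and $F(z)$, up to computational indistinguishability.

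### The relay

Suppose Replay fails at line 4. A sequence of closure steps leads from a seed to some $D\in\mathbf S$. List its steps to unmeasured parents in order, the $i$th going from $C_i$ to $H_i$, for $i=1,\dots,k$. We allow $k=0$. Put $C_{k+1}=D$. Then:

- $H_i\to C_i$ is an edge and $H_i\notin\mathbf W$;
- $\mathbf K$ contains directed paths, possibly of length zero, from the seed to $C_1$ and from each $H_i$ to $C_{i+1}$.

Since $Y$ has no child in $\mathbf K$, no $H_i$ equals $Y$. For the same reason, $C_1=Y$ if the seed is $Y$.

To *relay* a string $m$ held by $D$, each $H_i$ generates a fresh key pair $(pk_i,sk_i)$. It publishes $pk_i$ and stores $sk_i$ privately. With $sk_{k+1}:=m$, node $C_{i+1}$ publishes
$$e_i=\mathrm{Enc}_{pk_i}(sk_{i+1}),\qquad i=1,\dots,k.$$
It can do so because $pk_i$ is on its list, and it either reads $sk_{i+1}$ from a parent or holds $m$. A node with several roles generates its keys first. We call $sk_1$ the *opening*. It is available to $C_1$.

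**Lemma 2 (Relay).** *The opening and the published items yield $m$, except with negligible probability. Without the opening, the published items are indistinguishable from items generated using only the length of $m$.*

*Proof.* Decrypting $e_1,\dots,e_k$ in order gives the first claim. For the second, replace the plaintexts by zeros in the same order. When $e_i$ is replaced, $sk_i$ is used nowhere in the view: either $i=1$, or its only occurrence was in $e_{i-1}$. Security under $pk_i$ therefore justifies the step. ∎

Keys are fresh in every relay and record, and the hybrids are efficiently samplable. So the lemma extends to polynomially many relays and records.

### Proof of Theorem 2

In each case below, $\theta(\mathbf X)$ lies within $1/100$ of a certain secret value, except with negligible probability. That value ranges over $\{0,1\}$ or $\{1/4,3/4\}$, so an estimate with error at most $1/5$ reveals it. It suffices to show that the value cannot be guessed with non-negligible advantage.

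*Case 1: failure at line 2.* Some $J\in\mathbf K$ has a child in $\mathbf A\setminus\mathbf K$. That child has a directed path to $\mathbf X\cup\{Y\}$, and the path meets $\mathbf X$ because the child is outside $\mathbf K$. So $J$ has a directed path that first meets $\mathbf X$ at its endpoint $X_1$. It also has a directed path to $Y$ avoiding $\mathbf X$.

Let $J$ draw a fair bit $B$. All other nodes on these paths copy $B$, except that $X_1$ outputs $(pk,\mathrm{Enc}_{pk}(B))$ for a fresh key pair. All remaining nodes are constant. Take $M^*=M$.

Given $X_1$, the secret key is independent of $B$, yet it recovers $B$ with negligible error probability $\nu$. Hence $\mathbb E\min(\theta,1-\theta)\le\nu$, and
$$\mathbb E|\theta-B|=2\,\mathbb E[\theta(1-\theta)]\le2\nu.$$
An attacker can generate $M$ and the records unaided. Guessing the test point's $B$ would therefore break the encryption.

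*Case 2: failure at line 4, with seed $Y\notin\mathbf W$.* Let $D$ relay a fresh $B\sim\mathrm{Bernoulli}(p)$. Node $C_1=Y$ uses the opening to output $B$. Take $p=1/2$ in the source, and choose the target's $p$ uniformly from $\{1/4,3/4\}$.

Here $\mathbf X$ is constant and $\theta$ is negligibly close to $p$. Records are functions of the published items, so Lemma 2 hides $p$. Only the mechanism of $D$ changes. It is a mixture whose two weights change by factors $1/2$ and $3/2$, which gives the ratio bound. When $\mathbf X=\emptyset$, this is the only possible case.

*Case 3: failure at line 4, with a seed that is a child of some $X_1\in\mathbf X$.* We combine the relay with the selective release of garbled labels due to Sahai and Seyalioglu [2010]. Let $X_1$ be uniform on $\{0,1\}^\lambda$, and let the seed publish its value $x$. The target circuit of $D$ contains a key $\kappa$ drawn by the ensemble. The source uses the all-zero key. In each record:

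1. $D$ freshly garbles the circuit $(\kappa,x)\mapsto f_\kappa(x)$. It publishes the garbled circuit and the labels selected by $\kappa$.
2. For each $j\le\lambda$ and $b\in\{0,1\}$, $D$ sends the label for $x_j=b$ through a separate relay $(j,b)$.
3. $C_1$, which sees $x$, publishes the openings of the relays $(j,x_j)$.
4. $Y$ recovers these labels and evaluates the garbled circuit.

Thus $\theta(\mathbf x)$ is negligibly close to $f_\kappa(x)$.

A record is a function of the published items, even if $Y$ is measured. By Lemma 2, we may replace the unopened relays by simulated ones. The record then involves only one label per input wire, so garbling security lets us simulate it from $(x,f_\kappa(x))$. Guessing the secret value would therefore predict $f_\kappa$ at a fresh uniform point from polynomially many random examples. The fresh point repeats an example with negligible probability, so the advantage is negligible.

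These cases cover every failure. Theorem 1 gives the other direction of the equivalence. ∎

### Proof of Corollary 1

Line 2 does not depend on $\mathbf W$, so assume it passes. For $\mathbf L\subseteq\mathbf K$, let $\partial\mathbf L$ consist of the nodes of $\mathbf L$ that equal $Y$ or have a child in $\mathbf K\setminus\mathbf L$. Call $\mathbf L$ *admissible* if it contains $\mathbf S\cap\mathbf K$, avoids $Ch(\mathbf X)$, and is closed under parents in $\mathbf K$.

Replay succeeds exactly when some admissible $\mathbf L$ has $\partial\mathbf L\subseteq\mathbf W$. If it succeeds, take $\mathbf L=\mathbf K\setminus\mathbf R$. Conversely, $\mathbf K\setminus\mathbf L$ contains the seeds and obeys both closure rules, so it contains $\mathbf R$.

Build a flow network with terminals $s,t$ and nodes $v,v'$ for each $v\in\mathbf K$. Give $v\to v'$ the cost of $v$ as its capacity. Add infinite-capacity arcs

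- from $s$ to $\mathbf S\cap\mathbf K$;
- from $v$ to its parents in $\mathbf K$, and from $v'$ to the children of $v$ in $\mathbf K$;
- from $Y'$ and from $Ch(\mathbf X)\cap\mathbf K$ to $t$.

In a finite cut, the unprimed nodes on the side of $s$ form an admissible $\mathbf L$. The cheapest cut for a given admissible $\mathbf L$ pays exactly for $\partial\mathbf L$. Theorem 2 now gives the first claim.

For the gap, replace $H$ in Example 1 by $k$ roots, each a parent of $Z$ and $Y$. By Lemma 1, $\{Z,D\}$ suffices for transportability. The only admissible set excluding $Y$ is $An(D)$, whose boundary consists of $D$ and the $k$ roots. ∎

### Proof of Theorem 3

We use noisy bundles of wires, following von Neumann [1956]. An extra step is needed because the errors in a measured bundle could reveal the secret values used to compute it.

*Construction.* Take a NAND circuit with three disjoint parts. The first generates $(pk,sk)$ from coins. The second computes $c=\mathrm{Enc}_{pk}(D)$ with separate coins. The third decrypts $c$ using $sk$. The coins and $D$ become roots of the network. Choose $p=P^*(D=1)$ uniformly from $\{1/4,3/4\}$.

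Represent each wire by a *layer* of $\lambda$ nodes. Every non-root node flips its output independently with probability $\eta=1/256$. Random parents are chosen uniformly and independently, with replacement, when the network is built.

- The layer of a root consists of copies of that root.
- A gate becomes two layers. Each node of the first takes the NAND of one random node from each input layer. Each node of the second takes the majority of three random nodes of the first.
- Each wire of $pk$ or $c$ passes through $\lambda$ further majority layers. Only the last is measured, and only the last is read by the next part.
- $Y$ copies a random node of the final output layer.

Properties (i)–(iii) hold. Deleting the edges out of measured nodes disconnects the encryption part from the other two. By Lemma 1, the task is transportable.

*Reliability.* Call a node *wrong* if it differs from the noiseless value of its wire, given the roots. Put $\beta=1/100$. Generate the wiring and one record together, layer by layer. Given the earlier layers, the nodes of a new layer are independent. Each is wrong with probability at most:

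| Layer | Wrong fraction in each input layer | Bound |
|---|---|---|
| Copy | none | $\eta<0.4\beta$ |
| NAND | at most $\beta$ | $2\beta+\eta<2.4\beta$ |
| Majority | at most $3\beta$ | $3(3\beta)^2+\eta<0.7\beta$ |

Apply Hoeffding's inequality and a union bound. Except with negligible probability, every NAND layer has wrong fraction at most $3\beta$, and every other layer at most $\beta$. Averaged over the network, $P^*(Y\ne D)$ is thus at most $\beta+\eta+o(1)<0.015$. By Markov's inequality,
$$\Pr\big[\,|P^*(Y=1)-p|\ge0.15\,\big]\le0.1.\tag{3}$$

*Secrecy.* Fix a wire of $pk$ or $c$. Define a *shadow* run of its $\lambda$ extra layers, which starts from an error-free input layer and uses the same wiring and flips. Except with negligible probability, its wrong fractions are also at most $\beta$.

Let $\delta_t$ be the fraction of positions where the two runs differ in layer $t$. Let $E_t$ be the event that both runs have wrong fraction at most $\beta$ in layers $0,\dots,t$. A node in the next layer can differ only if one of its inputs differs and another is wrong in at least one run. On $E_t$, this has conditional probability at most $3\delta_t\cdot4\beta\le\delta_t/8$. Hence
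$$\mathbb E[\delta_{t+1}1_{E_{t+1}}]\le\tfrac18\,\mathbb E[\delta_t1_{E_t}].$$
So the measured layer differs from its shadow with probability at most $\lambda8^{-\lambda}+\Pr[E_\lambda^c]$, which is negligible. A union bound covers all measured wires in polynomially many records that share the wiring.

Shadow records can be sampled from the wiring and the noiseless pairs $(pk,c)$ alone. The wiring is independent of those pairs and of $p$. Security of the encryption therefore implies that $p$ can be guessed only with negligible advantage.

Suppose an estimator achieves error at most $1/10$ with probability $a$. By (3), comparing its output with $1/2$ recovers $p$ with probability at least $a-0.1$. Thus $a\le0.6+o(1)$, which proves (iv). ∎

## Appendix C: Proof of Theorem 4

We use two amplification results for an efficiently samplable pair $(T,k)$.

*Direct products* [Canetti *et al.*, 2005]. Let $\alpha(\lambda)$ be efficiently computable. Suppose every efficient algorithm recovers $k$ from $T$ with probability at most $\alpha$ plus a negligible term. Then, for polynomial $t$, it recovers all keys from $t$ independent copies with probability at most $\alpha^t$ plus a negligible term. This is their theorem on weakly verifiable puzzles, with equality as the verifier.

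*Hard-core bits* [Goldreich and Levin, 1989]. Suppose $k$ can be efficiently recovered from $T$ only with negligible probability. Then, for uniform $u$, the bit $\langle k,u\rangle\bmod2$ can be guessed from $(T,u)$ only with negligible advantage.

**Part (i).** If $r=0$, then $An(Y)$ has no shifted node, and source simulation rules out hardness. So let $r\ge1$, and let $q$ witness hardness.

*Joint sampling.* Bob draws $(M,M^*)$ from the ensemble and sends $M$ to Alice. If the source is fixed, she computes $M$ herself and this message is omitted. Alice runs the nodes in the c\*-component of $Y$, none of which is shifted by Lemma 1. Bob runs the rest of $An(Y)$ using $M^*$.

Let $h(v)$ be the largest number of side changes on a directed path from $v$ to $Y$. It is even for Alice's nodes and odd for Bob's. It never increases along an edge, and it decreases along every edge between the sides. Such an edge has a measured tail.

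For $h=r,\dots,1$, the appropriate party evaluates the nodes of level $h$ and sends their measured values. Alice then evaluates level $0$. This takes $r$ messages, the last from Bob. Alice obtains a sample of $P^*(y)$, and these messages are a function of one target record.

*A weak key.* Put $\tau=1/(8q)$ and $N=\lambda(2q/\tau)^2$. The parties run $N$ joint samples in parallel, and Alice averages her outcomes to get $\theta_A$. Bob obtains $\theta_B$ from $N$ private simulations of $M^*$. Except with negligible probability, both are within $\tau/(2q)$ of $\theta$.

They now round with a common random offset, as in reproducible estimation [Impagliazzo *et al.*, 2022]. Bob chooses $\rho$ uniformly among the multiples of $2^{-\lambda}$ in $[0,1)$. His last message includes $\rho$ and an abort flag, raised if $q\theta_B+\rho$ is within $\tau$ of an integer. On abort, both keys are $0$. Otherwise,
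$$k_A=\lfloor q\theta_A+\rho\rfloor,\qquad k_B=\lfloor q\theta_B+\rho\rfloor.$$
The keys agree except with negligible probability. The abort probability is at most $2\tau+2^{-\lambda}$.

Let $E$ be an efficient eavesdropper. Define an estimator that forms a transcript from $M$, $N$ records, a fresh $\rho$ and an unraised flag. It obtains a guess $k$ from $E$ and returns $(k-\rho+\frac12)/q$.

Couple this estimator with the protocol. If Bob does not abort, $\theta_B$ is accurate and $k=k_B$, then the error is at most $(1+\tau)/(2q)<1/q$. Hardness therefore gives, for all large $\lambda$,
$$\Pr[E\text{ misses }k_B]\ge\frac1q-2\tau-\lambda^{-\omega(1)}\ge\frac1{2q}.$$

*Amplification.* Run $2q\lambda$ independent copies of the whole protocol in parallel. By the direct product theorem, the concatenated key can be recovered only with negligible probability. Bob appends a uniform $u$ to his last message, and each party outputs the inner product of its key with $u$, modulo 2. This is key agreement with no additional messages.

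**Part (ii).** One direction follows from (i). For the other, take an $r$-message protocol, padded with empty initial messages if necessary.

Let $H_i$ store the transcript through message $i$ and the coins of that message's sender. It obtains the earlier transcript from $Z_{i-1}$, if $i>1$. It reads the coins from $H_{i-2}$, or draws them if $i\le2$. Let $Z_i$ copy only the transcript. In addition, $H_r$ draws $B\sim\mathrm{Bernoulli}(p)$ and appends to the last message the XOR of $B$ with its key. From $H_{r-1}$ and $Z_r$, node $Y$ computes the other party's key and recovers $B$.

Take $p=1/2$ in the source, choose the target's $p$ uniformly from $\{1/4,3/4\}$, and smooth. Then $\theta$ is negligibly close to $p$. Given the protocol transcript, the key is indistinguishable from a fair bit. Replacing the keys by fair bits, one record at a time, makes the records independent of $p$. The ensemble is therefore strongly hard and has a fixed source. ∎

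## References

[Ball *et al.*, 2023] M. Ball, Y. Liu, N. Mazor, and R. Pass. Kolmogorov comes to Cryptomania: On interactive Kolmogorov complexity and key-agreement. In *FOCS*, 2023.

[Bhattacharyya *et al.*, 2021] A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, and N. V. Vinodchandran. Efficient inference of interventional distributions. arXiv:2107.11712, 2021.

[Canetti *et al.*, 2005] R. Canetti, S. Halevi, and M. Steiner. Hardness amplification of weakly verifiable puzzles. In *TCC*, 2005.

[Correa and Bareinboim, 2019] J. D. Correa and E. Bareinboim. From statistical transportability to estimating the effect of stochastic interventions. In *IJCAI*, 2019.

[Goldreich and Levin, 1989] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[Goldreich *et al.*, 1986] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4), 1986.

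[Gu *et al.*, 2025] Y. Gu, C. Fang, Y. Xu, Z. Guo, and J. Fan. Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354, 2025.

[Haitner *et al.*, 2020] I. Haitner, K. Nissim, E. Omri, R. Shaltiel, and J. Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. *SIAM Journal on Computing*, 2020.

[Håstad *et al.*, 1999] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

[Impagliazzo and Rudich, 1989] R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *STOC*, 1989.

[Impagliazzo *et al.*, 2022] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

[Kearns and Valiant, 1994] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1), 1994.

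[Lindell and Pinkas, 2009] Y. Lindell and B. Pinkas. A proof of security of Yao's protocol for two-party computation. *Journal of Cryptology*, 22(2), 2009.

[Liu *et al.*, 2025] Y. Liu, N. Mazor, and R. Pass. On white-box learning and public-key encryption. In *ITCS*, 2025.

[Pearl and Bareinboim, 2011] J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. In *AAAI*, 2011.

[Robins, 1986] J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1986.

[Sahai and Seyalioglu, 2010] A. Sahai and H. Seyalioglu. Worry-free encryption: Functional encryption with public keys. In *CCS*, 2010.

[Tian and Pearl, 2002] J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

[von Neumann, 1956] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.

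[Yao, 1986] A. C. Yao. How to generate and exchange secrets. In *FOCS*, 1986.
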